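# Isotropic Hardness Determines the Exact Sample Threshold of Spiked Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian single-index models whose input covariance has a spike with correlation $m\asymp d^{-r}$ with the whitened target. The label channel is fixed, known and mildly regular, and has generative exponent $k$. For $k\ge3$ and $0<r<1/4$, the known bounds on the efficient sample complexity are $d^{2rk}$ and $d^{1+2r(k-2)}$. We give an average-case reduction, with quasi-polynomial overhead, that turns any learner beating state evolution into a learner for an isotropic single-index model below its low-degree threshold. Assume that this threshold is correct for quasi-polynomial algorithms, including for channels that vary with $d$. The sample complexity of the spiked model is then
$$(1+o(1))\,\frac{(k-2)^{k-2}}{k\,(k-1)^{k-1}\lambda_k^2}\;d\,m^{-2(k-2)},$$
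where $\lambda_k$ is the leading Hermite coefficient of the channel. A polynomial-time algorithm attains this value unconditionally. With proportionally many samples, the reduction uses only fixed channels and gives an unconditional equivalence for the uniform prior and quasi-polynomial time: state evolution is optimal for every regular channel if and only if the spectral threshold for weak recovery is.

## 1. Introduction

Input structure can make a single-index model easier to learn. A basic instance is the spiked model of [22, 26]:
$$y=f\Big(\frac{\langle u^\star,x\rangle}{\|\Sigma^{1/2}u^\star\|}\Big)+\xi,\qquad x\sim\mathcal N(0,\Sigma),\quad \Sigma\propto I_d+\kappa\theta\theta^\top,\quad \xi\sim\mathcal N(0,\sigma^2). \tag{1.1}$$
Whitening with the known covariance turns it into
$$y=f(\langle u,z\rangle)+\xi,\qquad z\sim\mathcal N(0,I_d),\qquad u\in\mathbb S^{d-1},\quad \langle u,\theta\rangle=m=cd^{-r}. \tag{1.2}$$
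The spike thus acts as a hint about the target.

For generative exponent $k\ge3$ and $r<1/4$, Waber, Mousavi-Hosseini and Erdogdu [26] proved a statistical query (SQ) lower bound $\Omega(d^{2rk})$ and an upper bound $\tilde O(d^{1+2r(k-2)})$. They suggested that the gap reflects a difference between testing and estimation.

No comparison with pure noise can close this gap, because the single coordinate $\langle\theta,z\rangle$ already detects the signal when $n\gg d^{2rk}$. The same obstacle arises when $r=0$. There, message passing learns part of the target and then stalls, and the question is whether any efficient algorithm can go further.

We show that both questions reduce to weak recovery in an isotropic model with no hint.

### 1.1. Contributions

Throughout, the channel is fixed, known and regular (Definition 1). This includes (1.2) for every Lipschitz link and every fixed $\sigma>0$. Lower bounds are for a target that is uniform subject to $\langle u,\theta\rangle=m$.

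- **A reduction from isotropic to spiked inputs.** From isotropic samples below the low-degree threshold, we simulate the spiked model up to vanishing total variation. The simulator knows the part of the target that state evolution can reach. The remaining part is the isotropic secret. The overhead is quasi-polynomial (Theorem 5).

- **The exact threshold.** Under the isotropic hardness conjecture (Conjecture 3), we determine the sample complexity up to a factor $1+o(1)$, for $r=0$, and for $0<r<1/4$ with $k\ge 3$. The lower bound applies to all quasi-polynomial algorithms. The matching upper bound is unconditional and runs in polynomial time (Theorems 6 and 8). Under the conjecture, the exponent in the upper bound of [26] is therefore optimal.

- **An equivalence between two conjectures.** For $n\asymp d$, the optimality of state evolution over all regular channels is equivalent to its special case at zero overlap, the optimality of the spectral threshold. Both statements concern quasi-polynomial algorithms (Theorem 7).

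## 2. Related work

Damian et al. [10] introduced the generative exponent. They proved SQ and low-degree lower bounds of order $d^{k/2}$ for isotropic inputs, with a matching algorithm. Structured covariances were studied in [4, 22, 26]. For $n\asymp d$, the spectral threshold was found in [19], and approximate message passing (AMP) and its state evolution are treated in [1, 23]. Montanari and Richard [20] computed the AMP threshold for tensor PCA with side information. Its constant comes from the same scalar recursion as ours.

AMP is optimal among first-order methods [9]. In the spiked Wigner model it is also optimal among low-degree polynomials [12, 16, 21]. These results are unconditional but concern restricted classes of algorithms, as do the estimation bounds of [24]. Recovery lower bounds for other models have been derived from forms of the low-degree conjecture [11, 15] and from planted clique [7]. Reductions for tensor and regression problems appear in [5, 6, 17]. To our knowledge, none of these works gives a tight lower bound for (1.2) with $r<1/4$, or derives the full state evolution limit of a generalized linear model from a weak recovery assumption.

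Our construction builds on three earlier ideas. Revealing a Gaussian matrix one direction at a time is the conditioning method of [2, 3], which was used for exact simulation in [18]. Replacing a model by one with a planted AMP fixed point is used in [13], at exponential accuracy and for a different purpose. The martingale in Lemma 10 is the Föllmer drift; see [14]. The new step is to run the conditioning backwards along a strict supersolution of state evolution. The slack lets the side information be exactly i.i.d. across samples, so that it can serve as the label of an isotropic model.

## 3. Preliminaries

### 3.1. Channels and state evolution

A *channel* is the law $P$ of a dependent pair $(W,Y)$ with $W\sim\mathcal N(0,1)$. With $h_j$ the normalized Hermite polynomials, put
$$\zeta_j(Y)=\mathbb E[h_j(W)\mid Y],\qquad \lambda_j^2=\mathbb E\,\zeta_j(Y)^2\le 1,\qquad k=\min\{j\ge1:\lambda_j\neq0\}.$$

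**Definition 1 (Regular channel).** *A channel is regular if $W$ given $Y$ has a density $\pi_Y$ whose total variation satisfies $\mathcal V(P):=\mathbb E\|\pi_Y\|_{BV}<\infty$.*

For (1.2) with absolutely continuous $f$, differentiating the joint density gives $\mathcal V\le1+\mathbb E|f'(W)|/\sigma$. Regularity excludes the noiseless models that lattice methods can solve [25].

In the *spiked model*, $u$ is uniform on $\{u\in\mathbb S^{d-1}:\langle u,\theta\rangle=m\}$, with $\theta$ and $m\ge0$ known. We observe $n$ independent pairs $(z_i,y_i)$, where $z_i\sim\mathcal N(0,I_d)$ and $y_i$ is the output of $P$ at $W=\langle u,z_i\rangle$. In the *isotropic model*, the target is uniform on the whole sphere.

A learner *reaches* $b$ if it outputs a unit vector $\hat u$ with $\langle\hat u,u\rangle^2\ge b$. It achieves *weak recovery* if it reaches some fixed $b>0$ with probability not tending to zero.

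Let $(\omega_q)_{0\le q\le1}$ be a Brownian motion with $\omega_1=W$, where $Y$ depends on the path only through $W$. Let $\mathcal F_q=\sigma(Y,\omega_s:s\le q)$. For $q<1$, define
$$e_q=\frac{W-\omega_q}{\sqrt{1-q}},\qquad \mu_q=\mathbb E[e_q\mid\mathcal F_q],\qquad g_q=\frac{\mu_q}{\sqrt{1-q}},\qquad \Psi(q)=\mathbb E g_q^2,\qquad \Gamma(q)=\frac q{1-q}.$$
Both $\mu_q$ and $g_q$ are functions of $(Y,\omega_q)$. With $\alpha=n/d$, state evolution is the recursion $\Gamma(q_{t+1})=\Gamma(m^2)+\alpha\Psi(q_t)$. The sample size it needs to pass $b$ is
$$n^\star(b)=d\max_{m^2\le q\le b}\frac{\Gamma(q)-\Gamma(m^2)}{\Psi(q)}. \tag{3.1}$$

We ignore rounding errors. Arithmetic, Gaussian sampling and evaluations of $g_q$ and $\zeta_k$ have unit cost, and $O(\log d)$ constants computed from $\Psi$ are given to the algorithm. *Quasi-polynomial* means time $\exp(\log^{O(1)}d)$.

### 3.2. The isotropic conjecture

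**Definition 2 (Subcritical sequence).** *Consider isotropic models of dimension $D\to\infty$, with $N\le\mathrm{poly}(D)$ samples and channels that may depend on $D$ and have $\mathcal V=O(1)$. The sequence is subcritical if, for some fixed $\epsilon>0$ and all large $D$,*
$$2N\lambda_2^2\le(1-\epsilon)D\qquad\text{and}\qquad N\lambda_j^2\le D^{j/2-\epsilon}\quad\text{for all }j\ne2 .$$

**Conjecture 3 (Isotropic hardness).** *No quasi-polynomial algorithm achieves weak recovery along a subcritical sequence.*

For a fixed channel with $k=2$, this says that the spectral threshold of [19] is optimal. For a fixed channel with $k\ge3$, it says that the exponent $k/2$ of [10] is optimal. The next proposition shows that the general case is the low-degree prediction. That heuristic has counterexamples in other settings [8], so we assume it only for this family.

**Proposition 4.** *Along a subcritical sequence, the likelihood ratio against independent labels, truncated to degree $K=D^{c}$ in the inputs, has bounded norm for small enough $c>0$.*

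**Proof.** Let $Q$ be the inner product of two independent targets. By the Hermite expansion of the likelihood ratio (see [10]), the squared norm is the expectation of the terms of degree at most $K$ in $(1+\sum_j\lambda_j^2Q^j)^N$. For $2a+l\le K$ we have $0\le\mathbb EQ^{2a+l}\le(2a-1)!!\,D^{-a}(K/D)^{l/2}$. The squared norm is therefore at most
$$(1-2N\lambda_2^2/D)^{-1/2}\exp\Big(\sum_{j\ne2}N\lambda_j^2(K/D)^{j/2}\Big).$$
The sum vanishes for small $c$, because $N\lambda_j^2\le\min(D^{j/2-\epsilon},N)$. □

The spiked model itself is not covered by the conjecture. Moving $\langle\theta,z\rangle$ into the label makes it isotropic, but then $n^\star\lambda_1^2\asymp dm^2\gg\sqrt d$ for $r<1/4$.

## 4. Main Results: A Reduction and Sharp Bounds for the Spiked Model

### 4.1. Lower bounds

The first theorem is unconditional.

**Theorem 5 (Reduction).** *Fix a regular channel $P$ and $\delta\in(0,1/2)$. Let $m\ge0$, $\alpha\ge d^{-1/2}$ and $\bar q\in[d^{-1/2+\delta},1-\delta]$, all possibly depending on $d$, satisfy*
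$$\Gamma(m^2)+\alpha\Psi(\bar q)\le(1-\delta)\Gamma(\bar q). \tag{4.1}$$
*There are a constant $c>0$ and a subcritical sequence of isotropic models, with dimension $D=d-O(\log d)$ and target $v$, for which the following holds. Any learner $\hat u$ for the spiked model with $n=\lfloor\alpha d\rfloor$ samples yields an isotropic learner $\hat v$, slower by a factor $\exp(O(\log^4d))$, such that for all $b\ge\bar q$,*
$$\mathbb P\big(\langle\hat v,v\rangle^2\ge cb\big)\ \ge\ \mathbb P\big(\langle\hat u,u\rangle^2\ge b\big)-o(1).$$
*If $m$, $\alpha$ and $\bar q$ are fixed, the isotropic channel does not depend on $d$, has $\lambda_1=0$, and is used with $N\asymp d$ samples.*

The isotropic model is built from the label $(Y,\omega_q)$ and the *centered* residual $e_q-\mu_q$, for a suitable $q<\bar q$. Centering removes the first-order signal that makes testing easy. The simulator must then restore the vector of means without knowing $v$. It does so in $O(\log d)$ steps, each of which uses one known coordinate of the target. Condition (4.1) guarantees that these coordinates carry enough weight.

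We state the sharp bounds in two regimes, each with a fixed target overlap $b$:

- **(R0)** $m\in(0,1)$ is fixed and $b\in(m^2,1)$.
- **(R1)** $m\asymp d^{-r}$ with $0<r<1/4$, $k\ge3$ and $b\in(0,1)$.

In (R1), for every $b$,
$$n^\star(b)=(1+o(1))\,\frac{(k-2)^{k-2}}{k\,(k-1)^{k-1}\lambda_k^2}\;d\,m^{-2(k-2)}. \tag{4.2}$$

**Theorem 6 (Sharp lower bound).** *Assume Conjecture 3, and fix a regular channel and $\epsilon\in(0,1)$.*

1. *In (R0) and (R1), every quasi-polynomial learner with $n\le(1-\epsilon)n^\star(b)$ samples reaches $b$ with probability $o(1)$. In (R0), the conjecture is needed only for fixed channels and $N\asymp D$.*
2. *If $m=O(d^{-1/4})$ and $k\ge3$, no quasi-polynomial learner achieves weak recovery with $n\le d^{k/2-\epsilon}$ samples.*

**Remark.** In (R1), the statistic $\sum_i\zeta_k(y_i)h_k(\langle\theta,z_i\rangle)$ has mean $n\lambda_k^2m^k$ and variance $O(n)$. Testing is therefore easy once $n\gg d^{2rk}$. Under Conjecture 3, the whole gap in [26] is a gap between testing and estimation.

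**Remark.** Some isotropic assumption is necessary. Part 2 with $m=0$ is the statement that the isotropic exponent $k/2$ is optimal.

**Theorem 7 (Equivalence).** *The following statements are equivalent.*

- **(W)** *For every fixed regular channel with $\lambda_1=0$ and every $\alpha$ with $2\alpha\lambda_2^2<1$, no quasi-polynomial learner achieves weak recovery in the isotropic model from $\lfloor\alpha d\rfloor$ samples.*
- **(SE)** *For every fixed regular channel and all fixed $m\in[0,1)$, $\alpha>0$ and $\bar q\in(0,1)$ with $\Gamma(m^2)+\alpha\Psi(\bar q)<\Gamma(\bar q)$, every quasi-polynomial learner with $\lfloor\alpha d\rfloor$ samples of the spiked model reaches $\bar q$ with probability $o(1)$.*

**Remark.** The case $m=0$ covers generalized linear models with a uniform prior, such as noisy phase retrieval. An algorithm that crossed a state evolution barrier at positive overlap in one such model would beat the spectral threshold in another.

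### 4.2. Upper bounds

**Theorem 8 (Sharp upper bound).** *Fix a channel and $\epsilon\in(0,1)$. In (R0) and (R1), a polynomial-time learner with $n\ge(1+\epsilon)n^\star(b)$ samples reaches $b$ with probability $1-o(1)$. In (R1), its squared overlap tends to one.*

In (R0), this is the known performance of AMP [1, 23]. We give one proof that also covers (R1), where $n/d\to\infty$ and the initial overlap vanishes.

## 5. Conclusion

Under isotropic hardness, state evolution gives the exact value of a covariance spike to an efficient learner, at any fixed noise level. For $k\ge3$ and $0<r<1/4$, the achievable overlap jumps from $o(1)$ to $1-o(1)$ at the sample size (4.2). Together with the algorithm of [10], the optimal sample exponent for $k\ge 3$ is $\min\{k/2,\,1+2r(k-2)\}$.

**Future directions.** For $r>0$, our reduction uses channels that depend on $d$, and we do not know whether fixed channels suffice. It is also open whether the overhead can be made polynomial. General covariances and non-uniform priors are natural next cases.

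## References

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[2] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[4] G. Braun, M. Ha Quang, and M. Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. *AISTATS*, 2025.

[5] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[6] G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

[7] G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. *COLT*, 2023.

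[8] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

[9] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[10] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[11] J. Ding, Y. Hua, L. Slot, and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint, 2025.

[12] D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

[13] B. Huang. Capacity threshold for the Ising perceptron. *FOCS*, 2024.

[14] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[15] Z. Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410, 2026.

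[16] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

[17] M. Lou, G. Bresler, and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

[18] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.

[19] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.

[20] A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

[21] A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Relat. Fields*, 2025.

[22] A. Mousavi-Hosseini, D. Wu, T. Suzuki, and M. A. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS*, 2023.

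[23] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.

[24] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[25] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[26] J. Waber, A. Mousavi-Hosseini, and M. A. Erdogdu. Fundamental limits of learning single-index models under structured data. 2025.

**Notations.** Bold letters are vectors in $\mathbb R^n$, with one coordinate per sample. $\Pi_A$ is the projection onto a subspace $A$, and $\Pi_A^\perp=I-\Pi_A$. The standard Gaussian density is $\gamma$. Constants $c,C$ may depend on the channel and on fixed parameters, but not on $d$. A family of random variables is *tame* if, for each $p<\infty$, its $L^p$ norms are uniformly bounded. By Jensen's inequality, conditional expectations of tame variables are tame.

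## Appendix A. Scalar Estimates

**Lemma 9.** *Let $X$ and $X'$ be tame and let $\nu\in(0,1)$. Then $\mathbb EX^2X'^2\le C_\nu(\mathbb EX^2)^{1-\nu}$. If $X_1,\dots,X_n$ are independent copies of $X$, with $n\le\mathrm{poly}(d)$ and $M=n\mathbb EX^2$, then with probability $1-O(d^{-1/8})$,*
$$\Big|\sum_iX_i^2-M\Big|\le d^{-1/8}(M+\sqrt d).$$

**Proof.** Hölder's inequality gives $\mathbb EX^2X'^2\le(\mathbb EX^2)^{1-\nu}(\mathbb EX^2|X'|^{2/\nu})^\nu$. Take $X'=X$, and take $\nu$ so small that $n^\nu\le d^{1/8}$. The sum then has variance at most $Cn^\nu M^{1-\nu}\le Cd^{1/8}(M+1)$. Chebyshev's inequality gives the claim. □

Define the centered residual and its coefficients by
$$R_q=e_q-\mu_q,\qquad \beta_j(q)^2=\mathbb E\big(\mathbb E[h_j(R_q)\mid\mathcal F_q]\big)^2 .$$
Note that $\beta_1=0$.

**Lemma 10.** *Let $0\le q\le q'\le1-\delta$.*

1. *$(g_q)$ is an $(\mathcal F_q)$-martingale, and $\|g_{q'}-g_q\|_{L^p}\le C_p\sqrt{q'-q}$. The function $\Psi$ is $C^1$, with $(1-q)^2\Psi'(q)=2\beta_2(q)^2$.*
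2. *As $q\to0$, $\Psi(q)=(k\lambda_k^2+o(1))q^{k-1}$. Moreover $\Psi(q)\ge cq^{k-1}$, and $\beta_j(q)^2\le C_jq^{(k-j)_+}$ for $j\ge2$.*
3. *If $P$ is regular, the conditional density of $e_q$ given $\mathcal F_q$ has expected total variation at most $\mathcal V(P)+1$.*

**Proof.** *Part 1.* Given $(W,Y)$, the path $\omega$ is a Brownian bridge with drift $(W-\omega_q)/(1-q)$. Hence $B_q=\omega_q-\int_0^qg_s\,ds$ is an $(\mathcal F_q)$-Brownian motion. The law of $W$ given $\mathcal F_q$ is its law given $Y$, tilted by $\exp\big((w\omega_q-qw^2/2)/(1-q)\big)$. Itô's formula gives the filtering equation $d\,\mathbb E[W\mid\mathcal F_q]=\mathrm{Var}(e_q\mid\mathcal F_q)\,dB_q$. Since $g_q=(\mathbb E[W\mid\mathcal F_q]-\omega_q)/(1-q)$, it follows that
$$dg_q=\frac{\mathrm{Var}(e_q\mid\mathcal F_q)-1}{1-q}\,dB_q .$$
The integrand is continuous and tame, and its numerator equals $\sqrt2\,\mathbb E[h_2(R_q)\mid\mathcal F_q]$. The Itô isometry and the Burkholder–Davis–Gundy inequality give the claims.

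*Part 2.* By tameness and the monotonicity of $\Psi$, it suffices to treat small $q$. Put $\eta=\omega_q/\sqrt q$, and let $P_0$ be the product of the laws of $Y$ and $\eta$. The Hermite addition formula gives
$$\mathbb E[h_j(e_q)h_i(\eta)\mid W]=\tbinom{i+j}{j}^{1/2}q^{i/2}(1-q)^{j/2}h_{i+j}(W).$$
So $(Y,\eta)$ has density $N_0$ with respect to $P_0$, and $\mathbb E[h_j(e_q)\mid\mathcal F_q]=N_j/N_0$, where
$$N_j=\sum_{i\ge0}\tbinom{i+j}{j}^{1/2}q^{i/2}(1-q)^{j/2}\zeta_{i+j}(Y)h_i(\eta).$$
In $L^2(P_0)$ we have $\|N_0-1\|^2\le Cq^k$ and $\|N_j\|^2\le Cq^{k-j}$ for $1\le j\le k$. Also $q^{-(k-1)/2}N_1\to\sqrt k\,\zeta_kh_{k-1}$ in $L^2(P_0)$.

Fix $\nu\in(0,1)$ and let $E=\{|N_0-1|>\nu\}$. This event has probability $O_\nu(q^k)$ under both laws. Since $N_j/N_0$ is tame under the true law, Hölder's inequality gives
$$\mathbb E(N_j/N_0)^2=\mathbb E_{P_0}\big[N_j^2N_0^{-1}\mathbf 1_{E^c}\big]+O_\nu(q^{k-1/2}).$$
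Take $j=1$, let $q\to0$, and then let $\nu\to0$. This proves the expansion of $\Psi$. The same identity gives $\mathbb E(N_j/N_0)^2\le Cq^{k-j}$ for $1\le j\le k$.

Expanding $h_j(e_q-\mu_q)$ shows that $\mathbb E[h_j(R_q)\mid\mathcal F_q]=N_j/N_0+\mu_qX'$ with $X'$ tame. For $2\le j<k$, Lemma 9 with $\nu=1/(k-1)$ gives $\mathbb E\mu_q^2X'^2\le Cq^{k-2}$, which proves the bound on $\beta_j$. For $j\ge k$, the bound follows from tameness.

*Part 3.* The case $q=0$ is the definition. For $q>0$, the density of $(W,\omega_q)$ given $Y$ is $\pi_Y(w)\varphi(\omega\mid w)$, where $\varphi(\cdot\mid w)$ is the $\mathcal N(qw,q(1-q))$ density. Its variation in $w$, integrated over $\omega$, is at most $\|\pi_Y\|_{BV}+\sqrt{q/(1-q)}$. Passing from $W$ to $e_q$ multiplies this by $\sqrt{1-q}$. □

## Appendix B. Proof of the Reduction and the Lower Bounds

### B.1. Restoring one row

For $\boldsymbol w\in\mathbb R^n$ and a subspace $A\subset\mathbb R^n$, let $\mathsf M_D(\boldsymbol w,A)$ be the law of $(X,v)$, where
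$$v\sim\mathrm{Unif}(\mathbb S^{D-1}),\qquad X=\Pi_A^\perp\big(\boldsymbol wv^\top+G(I-vv^\top)\big), \tag{B.1}$$
and $G$ is an independent $n\times D$ standard Gaussian matrix. The next lemma removes one direction from $A$ without using $v$.

**Lemma 11.** *Fix $\boldsymbol w$, $A$, a unit vector $\boldsymbol a\perp A$, an angle $\phi\in(0,\pi/2)$ and $s\in\mathbb R$. Put $A'=A+\mathbb R\boldsymbol a$. For $\boldsymbol\xi\sim\mathcal N(0,I_n)$, let*
$$\boldsymbol\eta=\boldsymbol w\sin\phi+\boldsymbol\xi\cos\phi,\qquad \boldsymbol w'=\boldsymbol w\cos\phi-\boldsymbol\xi\sin\phi,$$
*and, given $\boldsymbol\xi$, let $(X',v')\sim\mathsf M_D(\boldsymbol w',A')$. Independently draw $\boldsymbol\xi'\sim\mathcal N(0,I_n)$, a chi variable $\chi$ with $D+1$ degrees of freedom, and a Haar orthogonal matrix $O$ of size $D+2$. Abort if $|s|>\chi\tan\phi$. Otherwise set*
$$\tilde X=\Big[\ \Pi_{A'}^\perp\boldsymbol\xi'+\sqrt{\chi^2-s^2\cot^2\phi}\;\boldsymbol a\ \Big|\ \Pi_{A'}^\perp\boldsymbol\eta+\frac{s}{\sin\phi}\,\boldsymbol a\ \Big|\ X'\ \Big],\qquad \tilde v=(0,\ \sin\phi,\ v'\cos\phi).$$
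*Then the law of $(\tilde XO^\top,O\tilde v)$ is within total variation $\mathbb P(|s|>\chi\tan\phi)$ of*
$$\mathsf M_{D+2}\big(\boldsymbol w+(s-\langle\boldsymbol a,\boldsymbol w\rangle)\boldsymbol a,\ A\big).$$

**Proof.** The matrix $\Pi_{A'}^\perp\tilde X$ maps $\tilde v$ to $\Pi_{A'}^\perp\boldsymbol w$. It maps $(1,0,0)$ to $\Pi_{A'}^\perp\boldsymbol\xi'$, and $(0,\cos\phi,-v'\sin\phi)$ to $\Pi_{A'}^\perp\boldsymbol\xi$. On the orthogonal complement of these three vectors it acts as the Gaussian part of $X'$. Hence
$$\Pi_{A'}^\perp\tilde X=\Pi_{A'}^\perp\big(\boldsymbol w\tilde v^\top+G(I-\tilde v\tilde v^\top)\big),$$
with $G$ standard Gaussian and independent of $(\tilde v,\chi,O)$.

The remaining row is $\rho=\tilde X^\top\boldsymbol a$. It satisfies $\langle\rho,\tilde v\rangle=s$ and $\|\rho-s\tilde v\|=\chi$. On the abort event, use any row with these two properties; this changes the law by at most the abort probability.

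After rotation, $v=O\tilde v$ is uniform. The vector $O\rho-sv$ has length $\chi$ and an independent uniform direction in $v^\perp$, so it is standard Gaussian in $v^\perp$. Finally, $GO^\top$ is standard Gaussian and independent of $(v,O\rho)$. This is the claimed law. □

### B.2. Levels and the schedule

Consider any deterministic schedule $m^2=q_0<\dots<q_T<1$. Take $n$ independent copies of $(Y,\omega)$. Let $\boldsymbol y$ collect their labels, and let $\boldsymbol\omega_t,\boldsymbol e_t,\boldsymbol\mu_t,\boldsymbol g_t$ collect their values at time $q_t$. Put $\boldsymbol g_{-1}=0$ and $\boldsymbol\eta_0=\boldsymbol\omega_0/m$; if $m=0$, let $\boldsymbol\eta_0$ be an independent standard Gaussian vector. For $t\ge1$, put
$$\boldsymbol\eta_t=\frac{\boldsymbol\omega_t-\boldsymbol\omega_{t-1}}{\sqrt{q_t-q_{t-1}}},\qquad \sin^2\phi_t=\frac{q_t-q_{t-1}}{1-q_{t-1}} .$$
Then $\boldsymbol e_t=\boldsymbol\eta_{t+1}\sin\phi_{t+1}+\boldsymbol e_{t+1}\cos\phi_{t+1}$. The vector of indices $W$ is a function of $(\boldsymbol\eta_{\le t},\boldsymbol e_t)$. Therefore
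$$\boldsymbol\eta_{t+1}=\boldsymbol e_t\sin\phi_{t+1}+\boldsymbol\xi\cos\phi_{t+1},\qquad \boldsymbol e_{t+1}=\boldsymbol e_t\cos\phi_{t+1}-\boldsymbol\xi\sin\phi_{t+1}, \tag{B.2}$$
where $\boldsymbol\xi$ is standard Gaussian and independent of $(\boldsymbol y,\boldsymbol\eta_{\le t},\boldsymbol e_t)$.

Let $A_0=\{0\}$ and $A_{t+1}=A_t+\mathbb R\boldsymbol a_t$, where $\boldsymbol a_t$ is the unit vector along $\Pi_{A_t}^\perp\boldsymbol g_t$. If that projection vanishes, choose a unit vector $\boldsymbol a_t\perp A_t$ by a fixed rule. Thus $\boldsymbol a_t$ is a function of $(\boldsymbol y,\boldsymbol\eta_{\le t})$, and $\boldsymbol\mu_t\in A_{t+1}$.

Put $S_t=\langle\boldsymbol a_t,\boldsymbol e_t\rangle$. Given $(\boldsymbol y,\boldsymbol\eta_{\le t})$, the coordinates of $\boldsymbol e_t-\boldsymbol\mu_t$ are independent and centered. Hence $\mathbb E\langle\boldsymbol a_t,\boldsymbol e_t-\boldsymbol\mu_t\rangle^2\le\mathbb E\|\boldsymbol e_t\|_\infty^2\le C\log n$. If $n\le\mathrm{poly}(d)$, then with probability $1-O(\log^{-2}d)$,
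$$\big|S_t-\sqrt{1-q_t}\,\mathrm{dist}(\boldsymbol g_t,A_t)\big|\le\log^{3/2}d. \tag{B.3}$$

We use the coordinate $x=\Gamma(q)$ and write $F(x)=\alpha\Psi(q)$. Let $x_t=\Gamma(q_t)$, $\Delta x_t=x_t-x_{t-1}$ and $\Delta F_t=F(x_t)-F(x_{t-1})$, with $\Delta F_0=F(x_0)$. Direct computation and Lemma 10 give
$$\tan^2\phi_{t+1}=(1-q_t)\Delta x_{t+1},\qquad F'(x)=2\alpha\beta_2(q)^2. \tag{B.4}$$

From now until the end of Section B.4, assume the hypotheses of Theorem 5. By (4.1) and Lemma 10,
$$\alpha\le C\bar q^{\,2-k}, \tag{B.5}$$
so $n$ is polynomial in $d$. Put $\tau=\delta/10$, $\bar x=\Gamma(\bar q)$ and, by convention, $\Delta x_0=\bar x$.

**Lemma 12.** *There is a schedule with $T=O(\log d)$ such that:*

1. *$\Delta x_{t+1}\ge(1+\tau)\Delta F_t+\tau\Delta x_t$ for $0\le t<T$;*
2. *$\Delta x_t\ge c\log^4d/d$ for all $t$, and $\Delta F_T\le\Delta x_T\le C\log^4d/d$;*
3. *$x_T\le(1-4\tau)\bar x$ and $F'(x_T)\le(1+\tau)^{-2}$.*

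*If $m$, $\alpha$ and $\bar q$ are fixed, then $x_T$ does not depend on $d$.*

**Proof.** Let $H(x)=(1+\tau)F(x)+\tau x$, and consider the equation
$$x=x_0+\tau\bar x+(1+\tau)H(x).$$
At $x=x_0$ the right side is larger. By (4.1), the right side is at most $(1-4\tau)\bar x$ for all $x\le\bar x$. So there is a smallest solution $x_*\in[x_0+\tau\bar x,(1-4\tau)\bar x]$. Its minimality and the monotonicity of $F$ give
$$\tau(x_*-x)\le H(x_*)-H(x)\le\frac{x_*-x}{1+\tau}\qquad(x_0\le x\le x_*). \tag{B.6}$$

Define $x_{t+1}=x_*-H(x_*)+H(x_t)$. By (B.6), each step multiplies the distance to $x_*$ by a factor in $[\tau,(1+\tau)^{-1}]$. Stop at the first $T$ with $x_*-x_T\le\log^4d/d$, and then increase $x_T$ to $x_*$.

Parts 2 and 3 follow from (B.6). For $t\ge1$, we have $\Delta x_{t+1}\ge H(x_t)-H(x_{t-1})$. For $t=0$, the equation for $x_*$ gives $\Delta x_1\ge\tau\bar x+H(x_0)$. This proves part 1. □

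**Lemma 13.** *For this schedule and each $t\le T$, with probability $1-O(\log^{-2}d)$,*
$$(|S_t|+1)^2\le(1-q_t)\,d\,\big[(1+o(1))\Delta F_t+o(\Delta x_t)\big],$$
*with error terms uniform in $t$.*

**Proof.** We have $\mathrm{dist}(\boldsymbol g_t,A_t)\le\|\boldsymbol g_t-\boldsymbol g_{t-1}\|$. By the martingale property, $\mathbb E\|\boldsymbol g_t-\boldsymbol g_{t-1}\|^2\le d\,\Delta F_t$. For $t\ge1$, apply Lemma 9 to the tame variable $(g_{q_t}-g_{q_{t-1}})/\sqrt{\Delta x_t}$. For $t=0$, apply it to $g_{q_0}$ and use $d\bar x\ge\sqrt d$. In both cases,
$$\|\boldsymbol g_t-\boldsymbol g_{t-1}\|^2\le(1+o(1))\,d\,\Delta F_t+o(d\,\Delta x_t).$$
Combine this with (B.3) and $\log^3d=o(d\,\Delta x_t)$. □

### B.3. Simulating the spiked model

Let $D_t=d-1-2t$ and $D=D_T$. Write $R=R_{q_T}$ and $\Lambda=(Y,\omega_{q_T})$. A *residual sample* with target $v\in\mathbb S^{D-1}$ consists of the label $\Lambda$ and the input $Rv+(I-vv^\top)z$, where $z\sim\mathcal N(0,I_D)$ is independent.

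**Proposition 14.** *Given $n$ residual samples with uniform target $v$, one can compute in time $\exp(O(\log^4d))$ a list of tuples $(Z,\boldsymbol y,h,J)$. Here $h\in\mathbb R^d$ has $\|h\|^2=q_T$, and $J:\mathbb R^D\to h^\perp$ is a linear isometric embedding. For one entry, whose index may depend on hidden variables and extra randomness, the triple*
$$\big(Z,\ \boldsymbol y,\ u=h+\sqrt{1-q_T}\,Jv\big)$$
*is within total variation $O(1/\log d)$ of the inputs, labels and target of the spiked model.*

**Proof.** Let $\mathcal L_t$ be the law of $(\boldsymbol y,\boldsymbol\eta_{\le t},X_t;\ \boldsymbol e_t,v_t)$, where $(X_t,v_t)\sim\mathsf M_{D_t}(\boldsymbol e_t,A_t)$ given the other variables. The entries before the semicolon are visible to the simulator, and the others are hidden.

Under $\mathcal L_0$, put $Z=[\boldsymbol\eta_0\,|\,X_0]$ and $u=(m,\sqrt{1-m^2}\,v_0)$. Then $Z$ is standard Gaussian and independent of $u$, and $Zu$ is the vector of indices $W$. This is exactly the spiked model, with $\theta$ the first basis vector. We construct level $T$ and then descend to level $0$.

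*Small shifts.* Let $\iota=1/(nd)$, and let $U$ be independent and uniform on $[-\iota/2,\iota/2]$. Given $(\boldsymbol y,\boldsymbol\eta_{\le t})$, the vector $\boldsymbol e_t$ has a product density and $\boldsymbol a_t$ is fixed. Shifting a density $\pi$ by $s$ moves it by at most $|s|\,\|\pi\|_{BV}$ in $L^1$. By part 3 of Lemma 10,
$$\mathrm{TV}\big((\boldsymbol y,\boldsymbol\eta_{\le t},\boldsymbol e_t+U\boldsymbol a_t),\ (\boldsymbol y,\boldsymbol\eta_{\le t},\boldsymbol e_t)\big)\le n\iota(\mathcal V+1)=O(1/d). \tag{B.7}$$

*Level $T$.* The labels give $\boldsymbol y$ and $\boldsymbol\omega_T$. Sample the earlier $\boldsymbol\eta_t$ from Brownian bridges ending at $\boldsymbol\omega_T$, and compute all the $\boldsymbol a_t$. The input matrix $X$ and target $v$ have conditional law $\mathsf M_D(\boldsymbol e_T-\boldsymbol\mu_T,\{0\})$. Since $\boldsymbol\mu_T\in A_{T+1}$,
$$(\Pi_{A_{T+1}}^\perp X,\ v)\sim\mathsf M_D(\boldsymbol e_T,A_{T+1}).$$
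Draw $\exp(C'\log^4d)$ independent vectors $\rho_j\sim\mathcal N(0,I_D)$. Open one branch for each, with $X_T=\Pi_{A_{T+1}}^\perp X+\boldsymbol a_T\rho_j^\top$.

For the analysis only, accept $\rho_j$ with probability
$$\mathbf 1\{|\langle\rho_j,v\rangle-S_T|\le\iota/2\}\cdot\frac{\gamma(|S_T|+1)}{\gamma(\langle\rho_j,v\rangle)},$$
and follow the first accepted branch. Each $\rho_j$ is accepted with overall probability $\iota\gamma(|S_T|+1)$. By Lemmas 12 and 13, $S_T^2\le C\log^4d$ with probability $1-O(\log^{-2}d)$. For large $C'$, an accepted branch therefore exists with probability $1-O(\log^{-2}d)$.

The accepted row has $\langle\rho_j,v\rangle=S_T+U$, and its component in $v^\perp$ is standard Gaussian. Thus $(X_T,v)\sim\mathsf M_D(\boldsymbol e_T+U\boldsymbol a_T,A_T)$. Declare $\boldsymbol e_T+U\boldsymbol a_T$ to be the hidden vector. By (B.7), the resulting state is within $O(\log^{-2}d)$ of $\mathcal L_T$.

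*From level $t+1$ to level $t$.* Draw a uniformly shifted grid of mesh $\iota$. For each grid point $s\in[-d,d]$, open a branch and apply the construction of Lemma 11 to $X_{t+1}$, $\boldsymbol\eta_{t+1}$, $\boldsymbol a_t$, $A_t$, $\phi_{t+1}$ and $s$. The new matrix depends only on visible variables and fresh randomness.

For the analysis, compute $\boldsymbol e_t=\boldsymbol\eta_{t+1}\sin\phi_{t+1}+\boldsymbol e_{t+1}\cos\phi_{t+1}$ from the current state. Follow the grid point $s$ nearest to $S_t=\langle\boldsymbol a_t,\boldsymbol e_t\rangle$. The error $U=s-S_t$ is uniform and independent of the state. Declare $\boldsymbol e_t+U\boldsymbol a_t$ to be the new hidden vector. This defines a Markov kernel from level $t+1$ to level $t$.

Suppose the input has law $\mathcal L_{t+1}$. By (B.2), Lemma 11 applies conditionally on $(\boldsymbol y,\boldsymbol\eta_{\le t},\boldsymbol e_t,U)$, with $\boldsymbol w=\boldsymbol e_t$. We have $\chi^2=(1+o(1))d$ with probability $1-O(1/d)$. Lemma 13, part 1 of Lemma 12 and (B.4) then give
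$$|s|\le|S_t|+1\le\chi\tan\phi_{t+1}\le d$$
with probability $1-O(\log^{-2}d)$. By Lemma 11 and (B.7), the output is within $O(\log^{-2}d)$ of $\mathcal L_t$.

*Conclusion.* Markov kernels do not increase total variation, so the $T+1$ errors add up to $O(1/\log d)$. The number of branches is $\exp(O(\log^4d))\,(3nd^2)^T=\exp(O(\log^4d))$.

On each branch, $v_t=O_t(0,\sin\phi_{t+1},v_{t+1}\cos\phi_{t+1})$ with $O_t$ known. Since $(1-m^2)\prod_t\cos^2\phi_t=1-q_T$, composing these maps gives $u=h+\sqrt{1-q_T}\,Jv$, with $h$ and $J$ known and as stated. □

### B.4. Proof of Theorem 5

The residual $R$ need not be Gaussian. We embed residual samples in a true single-index channel, and add a few samples that let us select from the list.

*The isotropic channel.* The variable $R$ is sub-Gaussian with an absolute constant. By part 3 of Lemma 10, its density is at most $\mathcal V+1$. Choose $L=O(\sqrt{\log d})$ with $\mathbb P(|R|>L)\le(nd)^{-3}$. Define a law $P'$ of an index and a label as the sum of three parts:

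- $M^{-1}$ times the law of $(R,\Lambda)$ restricted to $\{|R|\le L\}$;
- mass $\tau/(\alpha M)$ on a special label $\star$, with index $\mathcal N(0,1/2)$;
- a special label $\bot$, carrying the remaining mass needed to make the index $\mathcal N(0,1)$.

For a large enough $M=\mathrm{poly}(d)$, the third part is nonnegative and has mass at least $1/2$, and $\mathcal V(P')\le2$. Take $N=\lfloor(1+\tau/2)M\alpha d\rfloor$ samples. With probability $1-o(1)$, at least $n$ of them are of the first kind and at least $\tau d$ have label $\star$. The first $n$ of the first kind are within total variation $o(1)$ of $n$ residual samples.

*Subcriticality.* Fix $j\ge1$. We bound the contribution of each part to $N\lambda_j(P')^2$.

Let $p(\Lambda)=\mathbb P(|R|\le L\mid\Lambda)$. The first part contributes
$$\frac NM\,\mathbb E\Big[\frac{\mathbb E[h_j(R)\mathbf 1_{|R|\le L}\mid\Lambda]^2}{p(\Lambda)}\Big].$$
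The event $\{p(\Lambda)<1-1/d\}$ has probability at most $d(nd)^{-3}$. On it, bound the integrand by $\mathbb E[h_j(R)^2\mid\Lambda]$. Off it, use $\mathbb E[h_j(R)^2\mathbf 1_{|R|>L}]\le C_j(nd)^{-3/2}$. The contribution is at most
$$(1+\tau/2+o(1))\,\alpha d\,\beta_j(q_T)^2+O(1).$$

The label $\star$ contributes at most $(1+\tau/2)\tau d\,c_j^2$, where $c_j$ is the mean of $h_j$ under $\mathcal N(0,1/2)$. In particular, $c_1=0$ and $2c_2^2=1/4$.

The three parts integrate $h_j$ to zero in total. The label $\bot$ therefore contributes at most $C_j\alpha d(1+\tau/\alpha)^2/M$, which is $O(1)$ for large polynomial $M$.

It follows that $N\lambda_1^2=O(1)$. By (B.4) and part 3 of Lemma 12,
$$2N\lambda_2^2\le(1+\tau/2+o(1))\big[(1+\tau)^{-2}+\tau/4\big]d\le(1-\tau/2)D .$$
For fixed $j\ge3$, Lemma 10 and (B.5) give
$$N\lambda_j^2\le C_jd\big(1+\alpha\bar q^{\,(k-j)_+}\big)\le C_jd\,\bar q^{\,2-j}\le C_jd^{j/2-\delta}.$$
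All $j$ above a fixed constant are covered by $\lambda_j\le1$ and $N\le\mathrm{poly}(d)$. The sequence is therefore subcritical.

*The isotropic learner.* Apply Proposition 14 and run the given learner on every entry. Turn each output $\hat u$ into the candidate $v^\circ=J^\top\hat u/\|J^\top\hat u\|$, chosen arbitrarily if $J^\top\hat u=0$. On the distinguished entry, the Cauchy–Schwarz inequality gives
$$\langle\hat u,u\rangle^2\le q_T+\langle v^\circ,v\rangle^2 .$$

For an input $z$ with label $\star$, the variable $\langle v^\circ,z\rangle$ is centered Gaussian with variance $1-\langle v^\circ,v\rangle^2/2$. These inputs were not used to form the candidates. By Bernstein's inequality and a union bound, the empirical variances are accurate to $O(\log^2d/\sqrt d)=o(\bar q)$ for all candidates at once. Let $\hat v$ be the candidate with the smallest empirical variance.

By part 3 of Lemma 12, $\bar q-q_T\ge(1-\bar q)^2(\bar x-x_T)\ge4\tau\delta^2\bar q$. So if $\langle\hat u,u\rangle^2\ge b\ge\bar q$ on the distinguished entry, then $\langle\hat v,v\rangle^2\ge b-q_T-o(\bar q)\ge cb$. This proves the main assertion.

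*Fixed parameters.* Suppose $m$, $\alpha$ and $\bar q$ are fixed. Before starting, add the integer $\lfloor W/K+1/2\rfloor$ to the label, where $K$ is a large constant. The given learner simply ignores it. The new channel is regular, since $\mathcal V$ increases by at most $2\sum_{l\in\mathbb Z}\gamma((l+1/2)K)$.

As $K\to\infty$, the extra label is zero with probability tending to one. The new $\mu_{\bar q}$ therefore converges to the old one in probability, and also in $L^2$ by tameness. So (4.1) holds with $\delta/2$ for some fixed $K$.

Run the proof for this channel. Given the label, $W$ lies in an interval of length $K$, so $|R|\le K/\sqrt{1-q_T}$. We may take $L$ constant, and no mass is truncated. Each of the three parts is then centered given its label, so $\lambda_1(P')=0$. A large constant $M$ makes $P'$ well defined and makes the contribution of $\bot$ to $2N\lambda_2^2$ at most $\tau d/10$. The bound $2N\lambda_2^2\le(1-\tau/2)D$ still holds. The conditions for $j\ge3$ hold because $N\asymp d$. Since $q_T$ does not depend on $d$, neither does $P'$. □

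### B.5. Proofs of Theorems 6 and 7

**Proof of (4.2).** By Lemma 10, the ratio in (3.1) is at most $Cq^{2-k}$, and at $q=2m^2$ it has order $m^{-2(k-2)}$. Its maximum is therefore attained at $q=pm^2$ with $p=O(1)$. For bounded $p$, the ratio is
$$(1+o(1))\,\frac{m^{-2(k-2)}}{k\lambda_k^2}\cdot\frac{p-1}{p^{k-1}} .$$
The last factor is largest at $p=(k-1)/(k-2)$, where it equals $(k-2)^{k-2}/(k-1)^{k-1}$. □

**Proof of Theorem 6.** Extra samples can be ignored, so for part 1 we take $\alpha=(1-\epsilon)n^\star(b)/d$. In (R0), let $\bar q$ be a maximizer in (3.1). It is fixed and lies in $(m^2,b]$. In (R1), let $\bar q=\frac{k-1}{k-2}m^2$. In both cases,
$$\Gamma(m^2)+\alpha\Psi(\bar q)\le\Gamma(\bar q)-(\epsilon-o(1))\big(\Gamma(\bar q)-\Gamma(m^2)\big).$$
Since $\Gamma(\bar q)-\Gamma(m^2)\ge c\,\Gamma(\bar q)$ and $r<1/4$, the hypotheses of Theorem 5 hold for small $\delta$. A learner reaching $b$ with non-vanishing probability would thus contradict Conjecture 3.

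For part 2, we may assume $\epsilon\le1/2$. Take $\alpha=d^{k/2-1-\epsilon}$ and $\bar q=d^{-1/2+\delta}$, with $\delta=\epsilon/k$. Both $\Gamma(m^2)$ and $\alpha\Psi(\bar q)$ are $o(\bar q)$, so Theorem 5 applies again. □

**Proof of Theorem 7.** Suppose (SE) fails. The fixed-parameter case of Theorem 5, with $b=\bar q$, gives weak recovery for a fixed regular channel with $\lambda_1=0$ and $2N\lambda_2^2\le(1-\tau/2)D$. So (W) fails.

Conversely, assume (SE), and take a channel and an $\alpha$ as in (W). By Lemma 10, $\Psi(q)=(2\lambda_2^2+o(1))q$. Hence $\alpha\Psi(\bar q)<\Gamma(\bar q)$ for all small $\bar q>0$. The spiked model with $m=0$ in dimension $d+1$ is the isotropic model in dimension $d$ with one extra noise coordinate. So (SE) rules out weak recovery, which is (W). □

## Appendix C. Proof of the Upper Bound

### C.1. Running the levels forwards

We use the notation of Section B.2 up to (B.4), which holds for any schedule.

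**Lemma 15.** *Let $T$ be fixed, $m^2\ge d^{-1/2}$, $n=\lfloor\alpha d\rfloor\le\mathrm{poly}(d)$ and $q_T\le1-\delta$. Suppose that for $0\le t<T$,*
$$\Delta x_{t+1}\le(1-\delta)\Delta F_t\qquad\text{and}\qquad \Delta x_{t+1}\asymp\Delta F_t\asymp m^2 .$$
*Then a polynomial-time algorithm outputs a list that, with probability $1-o(1)$, contains a unit vector with squared overlap at least $(1-o(1))q_T$.*

**Proof.** First consider the ideal variables of Section B.2. By martingale orthogonality, Lemma 9 and polarization, the Gram matrix of the increments $\boldsymbol g_t-\boldsymbol g_{t-1}$, for $0\le t<T$, is $d\,\mathrm{diag}(\Delta F_t)+o(dm^2)$. With (B.3), this gives, with probability $1-o(1)$,
$$S_t=(1+o(1))\sqrt{(1-q_t)\,d\,\Delta F_t}\qquad(0\le t<T). \tag{C.1}$$

The algorithm starts with $\boldsymbol\eta_0=Z\theta$, and lets $X_0$ be the restriction of the input matrix $Z$ to $\theta^\perp$. It enumerates $O(T^2)$ scalars on grids of mesh $\iota=1/(nd)$ and polynomial range. We follow the branch with the correct guesses.

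Define the hidden vectors $\boldsymbol e_t$ from the true indices and the computed $\boldsymbol\eta_t$ by $\boldsymbol e_{t+1}=(\boldsymbol e_t-\boldsymbol\eta_{t+1}\sin\phi_{t+1})/\cos\phi_{t+1}$. We maintain two invariants, outside an event of probability $o(1)$:

1. The law of $(\boldsymbol y,\boldsymbol\eta_{\le t},\boldsymbol e_t)$ is within total variation $o(1)$ of the ideal law.
2. Given the hidden variables and all earlier steps, $X_t=\Pi_{A_t}^\perp\big(\boldsymbol w_tv_t^\top+G(I-v_tv_t^\top)\big)$, with $G$ standard Gaussian and $\|\Pi_{A_t}^\perp(\boldsymbol w_t-\boldsymbol e_t)\|=O(\iota\sqrt n)$.

Both hold exactly at $t=0$.

At step $t$, compute the row $\rho=X_t^\top\boldsymbol a_t$. It is conditionally independent of $\Pi_{A_{t+1}}^\perp X_t$. Its component along $v_t$ is $S_t+o(1)$, and the rest has squared norm $(1+o(1))d$. By (C.1), (B.4) and the hypothesis, $\rho/\|\rho\|$ has overlap greater than $\sin\phi_{t+1}$ with $v_t$.

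Append a fresh Gaussian column to $X_t$, and extend $v_t$ by a zero coordinate. Rotate $\rho/\|\rho\|$ towards the new coordinate by a guessed angle. This gives a unit vector $b_{t+1}$ with $\langle b_{t+1},v_t\rangle=\sin\phi'$ and $|\phi'-\phi_{t+1}|=O(\iota)$. Also guess $\boldsymbol c\in A_{t+1}$ within $O(\iota)$ of $\Pi_{A_{t+1}}\boldsymbol e_t$. With a fresh standard Gaussian $\boldsymbol\xi$, set
$$\boldsymbol\eta_{t+1}=\Pi_{A_{t+1}}^\perp X_tb_{t+1}+\boldsymbol c\sin\phi_{t+1}+\Pi_{A_{t+1}}\boldsymbol\xi\cos\phi_{t+1}.$$

Conditionally on the past and on $\rho$, this vector is Gaussian. Its mean is within $O(\iota\sqrt n)$ of $\boldsymbol e_t\sin\phi_{t+1}$. Its covariance is within $O(\iota\sqrt n)$ of $\cos^2\phi_{t+1}\,I_n$ in Frobenius norm. Comparing with (B.2) proves the first invariant.

Let $X_{t+1}$ be the restriction of $\Pi_{A_{t+1}}^\perp X_t$ to $b_{t+1}^\perp$. Its Gaussian part on $\{b_{t+1},v_t\}^\perp$ has not been used. The second invariant therefore holds with
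$$v_{t+1}=\frac{v_t-b_{t+1}\sin\phi'}{\cos\phi'},\qquad \boldsymbol w_{t+1}=\frac{\boldsymbol w_t-\boldsymbol\eta_{t+1}\sin\phi'}{\cos\phi'} .$$

At the end, $\theta,b_1,\dots,b_T$ are orthonormal in the enlarged space, and $\langle u,b_t\rangle=\sqrt{q_t-q_{t-1}}+O(\iota)$. The direction of $m\theta+\sum_t\sqrt{q_t-q_{t-1}}\,b_t$ thus has squared overlap $(1-o(1))q_T$. Deleting the added coordinates and renormalizing can only increase it. □

### C.2. Proof of Theorem 8

Put $\alpha=(1+\epsilon/2)n^\star(b)/d$. Use $\lfloor\alpha d\rfloor$ samples for Lemma 15 and reserve the rest. Fix $\delta>0$ with $(1-\delta)(1+\epsilon/2)>1$, and take the schedule
$$x_{t+1}=x_0+(1-\delta)F(x_t),$$
so that $\Delta x_{t+1}=(1-\delta)\Delta F_t$.

*Regime (R0).* By (3.1), $x_0+(1-\delta)F(x)-x\ge c\,\Psi(m^2)>0$ for $x\in[x_0,\Gamma(b)]$. The schedule therefore passes $b$ after a fixed number of steps. Lemma 15 gives a list containing a vector with squared overlap at least $b+c$.

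*Regime (R1).* By Lemma 10 and (4.2), $x_t/m^2\to p_t$ for each fixed $t$, where
$$p_0=1,\qquad p_{t+1}=1+a\,p_t^{k-1},\qquad a>\frac{(k-2)^{k-2}}{(k-1)^{k-1}} .$$
This recursion has no fixed point in $[1,\infty)$, so $p_t$ increases to infinity. For any constant $K$, Lemma 15 therefore gives a candidate with squared overlap at least $Km^2$.

We improve every candidate by tensor power iteration, as in [10, 26]. Given a unit vector $w$ and $n'$ fresh samples, put $s_i=\langle w,z_i\rangle$. Let $w'$ be the direction of
$$\frac1{n'}\sum_i\zeta_k(y_i)\Big[h_k(s_i)\,w+k^{-1/2}h_{k-1}(s_i)(z_i-s_iw)\Big].$$
The mean of this vector is $\lambda_k^2\langle w,u\rangle^{k-1}u$. Its fluctuation in $\mathrm{span}(w,u)$ has second moment $O(1/n')$. Its remaining part is conditionally Gaussian, with squared norm $O(d/n')$ except with probability $O(1/n')+e^{-cd}$. If $n'\langle w,u\rangle^{2(k-1)}\ge d^{1/4}$, then with probability $1-O(d^{-1/4})$,
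$$\Gamma\big(\langle w',u\rangle^2\big)\ge c\,\frac{n'}d\,\langle w,u\rangle^{2(k-1)}. \tag{C.2}$$

Use $\lfloor\epsilon n^\star2^{-i-4}\rfloor$ samples in round $i=0,1,\dots$. Suppose that the squared overlap before round $i$ is at least $K4^im^2$. Since $k\ge3$, the right side of (C.2) is at least $c\,\epsilon K2^i\cdot K4^im^2$. For large $K$, this exceeds $2K4^{i+1}m^2$. The new squared overlap is then at least $\min\{1/2,K4^{i+1}m^2\}$.

After $O(\log d)$ rounds, the squared overlap is at least $1/2$. One more round with $\lfloor\epsilon n^\star/8\rfloor\gg d$ samples raises it to $1-o(1)$.

*Selection.* In both regimes, use $\lfloor\epsilon n^\star/8\rfloor$ fresh samples to average $\zeta_k(y)h_k(\langle w,z\rangle)$ for each candidate $w$. The mean is $\lambda_k^2\langle w,u\rangle^k$. The summands are tame and the list has polynomial size. By Rosenthal's inequality with a large fixed exponent and a union bound, all these averages are accurate to $o(1)$. Output the candidate whose average is largest in absolute value. Its squared overlap is within $o(1)$ of the best in the list, which proves the theorem. □
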